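# A SHORT PROOF OF THE ALTERNATIVE THEOREM FOR NEARLY SEMICONVEXLIKE SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

MSC: 90C29, 46A40

We give a short proof of Huang's Farkas-Minkowski type alternative theorem under its original hypotheses: the set-valued map is nearly cone-semiconvexlike, and its image plus the ordering cone has nonempty interior. The only result quoted is the separation of a point from an open convex set. We then recover Huang's necessary optimality condition for weak $E$-minimisers, with $E$ convex and under his constraint qualification, and prove a corrected form of his sufficient condition.

## 1. Introduction

Multiplier rules in vector optimisation with set-valued maps are commonly derived from alternative theorems, and much work has gone into weakening the convexity that such theorems require. Li and Chen [**8**] worked with convexlike maps and Li [**7**] with cone-subconvexlike maps. For single-valued maps, several classes of this kind are compared by Frenk and Kassay [**4**]. Huang [**6**, Theorem 1] proved an alternative theorem for nearly cone-semiconvexlike maps $J$. Here convexity is required for just one weight $\alpha$, and only up to an arbitrarily small error in a fixed direction. The ordering cone $U_+=Z_+\times W_+$ may have empty interior, provided that $Z_+$ and $J(D)+U_+$ do not.

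Huang's proof goes through nearly convex sets, that is, sets $B$ with $\alpha B+(1-\alpha)B\subset B$ for some $\alpha\in(0,1)$. Such sets were studied by Green and Gustin [**5**] and by Aleman [**1**]. Huang introduces the auxiliary set $J(D)+(\operatorname{int}Z_+)\times W_+$ and proves that it is nearly convex and has interior points [**6**, Proposition 5, Lemmas 5 and 6]. He quotes from Paeck [**9**] that the weights admitted by a nearly convex set are dense in $[0,1]$, and deduces the properties of the interior needed for separation [**6**, Proposition 1, Lemmas 3 and 4]. Another familiar argument, which examines a maximal gap in a segment, shows that closed nearly convex sets are convex (see, for instance, [**3**, Proposition 2.16]). Convexity of the closure, however, is not enough for the theorem (Example 1).

In this paper we work directly with the interior of $J(D)+U_+$ and use two observations. First, an open set absorbs the small error, so the auxiliary set and the results about it are not needed. Secondly, a segment starting in the interior is covered by the images of a short initial piece under the powers of one homothety, so neither the density theorem nor a gap argument is needed. Together they give Lemma 1, from which the theorem follows by a single separation. For nearly convex sets the conclusion of Lemma 1 is known [**1**], [**6**, Proposition 1], and the weights $\alpha^n$ in its proof are a standard device. Our contribution is the shorter argument, which we have not seen elsewhere.

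Section 2 fixes the notation and proves the lemma. Section 3 contains the proof of the alternative theorem. Section 4 treats the optimality conditions.

## 2. Notation and Preliminaries

All spaces are real topological vector spaces, not necessarily Hausdorff or locally convex, and $O$ is the origin. A convex cone is a nonempty set closed under addition and under multiplication by positive scalars. Pointedness, which is assumed in [**6**], will not be used. The continuous dual of $X$ is $X^*$, and the dual cone of a convex cone $X_+\subset X$ is
$$X_+^*=\{x^*\in X^*\mid \langle v,x^*\rangle\geqslant0\ \text{ for all } v\in X_+\}.$$
We write $\langle B,x^*\rangle=\{\langle v,x^*\rangle\mid v\in B\}$. An inequality involving a set of reals is meant for each of its elements. Segments are denoted by
$$[b,a]=\{a+t(b-a)\mid 0\leqslant t\leqslant1\},\qquad [b,a)=\{a+t(b-a)\mid 0<t\leqslant1\}.$$

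We use the geometric Hahn-Banach theorem in the following form [**2**, Chapter II, §5, Theorem 1].

**Separation Theorem.** *If $N\subset X$ is nonempty, open and convex, and $O\notin N$, then there is $x^*\in X^*$ with $\langle N,x^*\rangle>0$.*

We also use the elementary fact that
$$x^*\neq O\ \text{ and }\ \langle B,x^*\rangle\geqslant0\quad\Longrightarrow\quad\langle\operatorname{int}B,x^*\rangle>0.\tag{1}$$
Indeed, take $d$ with $\langle d,x^*\rangle>0$. If $v\in\operatorname{int}B$, then $v-td\in B$ for some $t>0$, so $\langle v,x^*\rangle\geqslant t\langle d,x^*\rangle>0$.

**Lemma 1.** *Let $A\subset X$, $e\in X$ and $\alpha\in(0,1)$ satisfy*
$$\varepsilon e+\alpha A+(1-\alpha)A\subset A\quad\text{for all }\varepsilon>0,\tag{2}$$
*and suppose that $N=\operatorname{int}A$ is nonempty. Then $[b,a)\subset N$ for all $b\in N$ and $a\in A$. In particular, $N$ is convex and $A\subset\operatorname{cl}N$.*

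Proof: Every $v\in N$ can be written as $v'+\delta e$ with $v'\in A$ and $\delta>0$. Hence (2), with $\varepsilon=(1-\alpha)\delta$, gives $\alpha A+(1-\alpha)v\subset A$. The set $\alpha A+(1-\alpha)N$ is therefore contained in $A$. Since it is open,
$$\alpha A+(1-\alpha)N\subset N.\tag{3}$$

Fix $a\in A$ and $b\in N$, and put $h_n(v)=\alpha^na+(1-\alpha^n)v$. Since $h_0(v)=a$ and $h_{n+1}(v)=\alpha h_n(v)+(1-\alpha)v$, induction and (3) give $h_n(N)\subset N$ for all $n\geqslant1$.

As $N$ is open and $\alpha^n\to0$, we may choose $n\geqslant1$ so that $S=[b,h_n(b)]$ lies in $N$. The map $h=h_n$ is the homothety with centre $a$ and ratio $r=1-\alpha^n\in(0,1)$. Thus the segments
$$h^k(S)=\{a+t(b-a)\mid r^{k+1}\leqslant t\leqslant r^k\},\qquad k=0,1,2,\dots,$$
all lie in $N$, and their union is $[b,a)$. ∎

## 3. Nearly Cone-semiconvexlike Maps and the Alternative Theorem

Let $Z_+\subset Z$ and $W_+\subset W$ be convex cones with $\operatorname{int}Z_+\neq\emptyset$. Let $D$ be a nonempty set, and let $G:D\to2^Z$ and $H:D\to2^W$ have nonempty values. Put
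$$U=Z\times W,\quad U_+=Z_+\times W_+,\quad J(x)=G(x)\times H(x),\quad J(D)=\bigcup_{x\in D}J(x).$$

**Definition 1** ([**6**, Definition 3]): The map $J$ is nearly $U_+$-semiconvexlike if, for some $u\in\operatorname{int}Z_+$ and some $\alpha\in(0,1)$,
$$\varepsilon(u,O)+\alpha J(x_1)+(1-\alpha)J(x_2)\subset J(D)+U_+\quad\text{for all }x_1,x_2\in D,\ \varepsilon>0.$$

The theorem concerns the following pair of systems.

**System 1.** Find $x_0\in D$ with $-G(x_0)\cap\operatorname{int}Z_+\neq\emptyset$ and $-H(x_0)\cap W_+\neq\emptyset$.

**System 2.** Find $(z^*,w^*)\in Z_+^*\times W_+^*$, different from $(O,O)$, with
$$\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\geqslant0\quad\text{for all }x\in D.\tag{4}$$

**Theorem 1** (Huang [**6**, Theorem 1]). *Let $J$ be nearly $U_+$-semiconvexlike, and let $\operatorname{int}(J(D)+U_+)\neq\emptyset$.*

(i) *If System 2 has a solution with $z^*\neq O$, then System 1 has no solution.*

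(ii) *If System 1 has no solution, then System 2 has a solution.*

Proof: (i) A solution $x_0$ of System 1 provides $p\in G(x_0)$ and $q\in H(x_0)$ with $-p\in\operatorname{int}Z_+$ and $-q\in W_+$. Then $\langle p,z^*\rangle<0$ by (1), and $\langle q,w^*\rangle\leqslant0$, contrary to (4).

(ii) Put $A=J(D)+U_+$, $N=\operatorname{int}A$ and $e=(u,O)$. Since $U_+$ is a convex cone, Definition 1 gives (2). By Lemma 1, $N$ is convex and $A\subset\operatorname{cl}N$.

If $O\in N$, then $-\delta e\in A$ for some $\delta>0$. This means that $-\delta u=p+z$ and $O=q+w$ for some $x_0\in D$, $(p,q)\in J(x_0)$ and $(z,w)\in U_+$. Then $-p=\delta u+z\in\operatorname{int}Z_+$ and $-q=w\in W_+$, so $x_0$ solves System 1. Hence $O\notin N$.

The Separation Theorem now gives $(z^*,w^*)\in Z^*\times W^*$ that is positive on $N$. It is therefore nonzero, and nonnegative on $A\subset\operatorname{cl}N$. So for all $(p,q)\in J(D)$, $(z,w)\in U_+$ and $s,t>0$,
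$$\langle p,z^*\rangle+\langle q,w^*\rangle+s\langle z,z^*\rangle+t\langle w,w^*\rangle\geqslant0.$$
Letting $s,t\to0$ gives (4). Letting $s\to\infty$ gives $z^*\in Z_+^*$, and letting $t\to\infty$ gives $w^*\in W_+^*$. ∎

Part (i) used neither of the two hypotheses on $J$.

The one result we have quoted cannot be avoided, because it is itself a special case of the theorem. Take $Z=\mathbb R$, $Z_+=[0,\infty)$, $W_+=\{O\}$, $G(x)=\{-1\}$ and $H(x)=\{x\}$, with $D$ a nonempty open convex subset of $W$ not containing $O$. Part (ii) gives $w^*\neq O$ with $\langle D,w^*\rangle\geqslant0$, and (1) makes the inequality strict.

The same data show why Lemma 1 must deal with the interior of $A$ rather than its closure.

**Example 1.** Keep $Z$, $Z_+$, $W_+$, $G$ and $H$ as above, with $W=\mathbb R$ and $D=\mathbb R\setminus\{0\}$. Then $J(D)+U_+=[-1,\infty)\times D$ has nonempty interior and convex closure. System 1 has no solution, since $0\notin D$. Neither has System 2, since $-z^*+xw^*\geqslant0$ for all $x\neq0$, together with $z^*\geqslant0$, forces $w^*=z^*=0$.

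## 4. Weak $E$-minimisers and Multiplier Rules

Let $Y_+\subset Y$ be a convex cone with nonempty interior, let $F:D\to2^Y$ have nonempty values, and let $E\subset Y$ be a convex set containing $O$. Problem (P) is to minimise $F$ over
$$K=\{x\in D\mid -G(x)\cap Z_+\neq\emptyset,\ -H(x)\cap W_+\neq\emptyset\}.$$

**Definition 2** ([**6**, Definition 5]): A pair $(x_0,y_0)$ with $x_0\in K$ and $y_0\in F(x_0)$ is a weak $E$-minimiser of (P) if $(y_0-F(K)-E)\cap\operatorname{int}Y_+=\emptyset$.

Put $I(x)=F(x)\times G(x)\times H(x)$, $V_+=Y_+\times Z_+\times W_+$ and $V_+^*=Y_+^*\times Z_+^*\times W_+^*$. We apply Definition 1 to $I$ with $Y\times Z$ in the role of $Z$. For $v^*=(y^*,z^*,w^*)\in V_+^*$, let $L(x,v^*)=\langle I(x),v^*\rangle$. Both optimality conditions are expressed through the inequality
$$L(x,v^*)+\langle E,y^*\rangle\geqslant\langle y_0,y^*\rangle\quad\text{for all }x\in D.\tag{5}$$
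If (5) holds and $\langle y_0,y^*\rangle\in L(x_0,v^*)$, then $(x_0,\langle y_0,y^*\rangle)$ is an $\langle E,y^*\rangle$-optimiser of the Lagrangian problem in the sense of [**6**, Definition 7].

**Theorem 2** (Huang [**6**, Theorem 3]). *Let $(x_0,y_0)$ be a weak $E$-minimiser of* (P). *Suppose that*

(i) *$I$ is nearly $V_+$-semiconvexlike;*

(ii) *$(\bar y,O,O)\in\operatorname{int}(I(D)+V_+)$ for some $\bar y\in Y$.*

*Then there is $v^*=(y^*,z^*,w^*)\in V_+^*$ with $y^*\neq O$ such that* (5) *holds, $\langle y_0,y^*\rangle\in L(x_0,v^*)$, and $\inf\langle G(x_0),z^*\rangle=0$.*

Proof: Let $Q(x)=(F(x)+E-y_0)\times G(x)\times H(x)$. This map is obtained by adding a fixed convex set to $I$, so it is nearly $V_+$-semiconvexlike. Since $O\in E$, the point $c=(\bar y-y_0,O,O)$ is interior to $Q(D)+V_+$. A solution $x$ of System 1 for $Q$ would lie in $K$, and $y_0-F(x)-E$ would meet $\operatorname{int}Y_+$. So there is no such solution, and Theorem 1(ii) gives a nonzero $v^*\in V_+^*$ satisfying (5). As $v^*$ is nonnegative on $Q(D)+V_+$, it is positive at $c$ by (1). Hence $y^*\neq O$.

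Choose $p\in G(x_0)\cap(-Z_+)$ and $q\in H(x_0)\cap(-W_+)$. Taking $x=x_0$, $y_0\in F(x_0)$ and $O\in E$ in (5), we get
$$\langle G(x_0),z^*\rangle+\langle q,w^*\rangle\geqslant0.$$
Both $\langle p,z^*\rangle$ and $\langle q,w^*\rangle$ are nonpositive, so both vanish. Consequently $\langle y_0,y^*\rangle\in L(x_0,v^*)$, and $0$ is the least element of $\langle G(x_0),z^*\rangle$. ∎

The sufficient condition needs no convexity. Its proof follows that of [**6**, Theorem 4].

**Theorem 3.** *Let $x_0\in K$ and $y_0\in F(x_0)$, and let a nonzero $v^*=(y^*,z^*,w^*)\in V_+^*$ satisfy* (5). *Suppose either that $y^*\neq O$, or that System 1 has a solution and $-\operatorname{int}H(D)\cap W_+\neq\emptyset$. Then $(x_0,y_0)$ is a weak $E$-minimiser of* (P).

Proof: Suppose first that $y^*=O$, so that the second assumption holds. Then $(z^*,w^*)$ solves System 2, and Theorem 1(i), which needs no hypothesis on $J$, gives $z^*=O$. Thus $w^*\neq O$ and $\langle H(D),w^*\rangle\geqslant0$. By (1), $w^*$ is positive on $\operatorname{int}H(D)$. This is impossible, because that set meets $-W_+$. Hence $y^*\neq O$.

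Now suppose that $y_0-y-d\in\operatorname{int}Y_+$ for some $x\in K$, $y\in F(x)$ and $d\in E$. Choose $p\in G(x)\cap(-Z_+)$ and $q\in H(x)\cap(-W_+)$. By (1),
$$\langle y+d,y^*\rangle+\langle p,z^*\rangle+\langle q,w^*\rangle\leqslant\langle y+d,y^*\rangle<\langle y_0,y^*\rangle,$$
which contradicts (5). ∎

In [**6**, Theorem 4] the term $\langle E,y^*\rangle$ is absent from (5), and the proof uses $\langle E,y^*\rangle\geqslant0$ without its being assumed. When that inequality holds, for instance when $E\subset Y_+$, the statement in [**6**] follows from Theorem 3. Without it the statement can fail.

**Example 2.** Let $Y=Z=W=\mathbb R$, $Y_+=Z_+=[0,\infty)$, $W_+=\{0\}$ and $D=\{x_0\}$. Let $F(x_0)=\{0\}$, $G(x_0)=\{-1\}$, $H(x_0)=[-1,1]$ and $E=[-1,0]$. With $y_0=0$ and $v^*=(1,0,0)$ we have $L(x_0,v^*)=\{\langle y_0,y^*\rangle\}$. Moreover, $x_0$ solves System 1 and $0\in\operatorname{int}H(D)$. Yet $y_0-F(K)-E=[0,1]$ meets $\operatorname{int}Y_+$.
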